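# A Universal Item Ordering for Lexicographic 0.5-Approximation of the Multiple Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**—A lexicographic packing fills knapsacks one after another from a fixed list of items. Khutoretskii, Bredikhin, and Zamyatin proved that, if the knapsacks are taken in nondecreasing order of size, then the better of two lists yields half of the optimal utility. We show that one list is enough. For any $n$ items we construct, in $O(n\log n)$ operations and with no information about the knapsacks, an ordering that is 0.5-approximate for any number of knapsacks of any sizes, filled in nondecreasing order of size. This extends a theorem of Disser, Klimm, Megow, and Stiller for one knapsack, and by their lower bound the constant is best possible. If the knapsacks are filled in arbitrary order, the same ordering guarantees $1/3$. We also consider nested assignment restrictions that are not determined by item size, assuming that each knapsack can hold any one item it admits. Here two orderings still guarantee 0.5, but no single ordering guarantees a positive constant.

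**Keywords:** *multiple knapsack problem, lexicographic packing, universal ordering, unknown capacity, approximation ratio*

## INTRODUCTION

In the multiple knapsack problem (MKP), $n$ indivisible items, each with a size and a utility, are distributed among $m$ knapsacks of given sizes so as to maximize the utility of the placed items [1]. The problem is NP-hard, and it has approximation schemes when all data are known [2, 3]. Often, however, the priorities of the items must be fixed before the knapsacks are known. An example is a queue of jobs that will be served by whichever processors turn out to be free.

Given a list of the items, the *lexicographic packing* takes the knapsacks one at a time, scans the list, and puts into the current knapsack each remaining item that still fits. Khutoretskii, Bredikhin, and Zamyatin [4], generalizing an algorithm of Mu'alem and Nisan [5], take the knapsacks in nondecreasing order of size and use two lists. One is sorted by utility and the other by efficiency (utility per unit of size). They prove that the better of the two packings has at least half of the optimal utility. Each list alone can be arbitrarily bad.

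Neither list in [4] depends on the knapsacks. Only the choice between them does. We ask whether this choice can be avoided: *does every set of items have one ordering that is 0.5-approximate for all sets of knapsacks simultaneously?*

For $m=1$ the answer is known. Disser, Klimm, Megow, and Stiller [6] construct, in time $O(n\log n)$, an ordering that is 0.5-approximate for every size of the knapsack, and they show that 0.5 cannot be improved. Other work on one knapsack of unknown size treats packings that stop at the first item that does not fit [7] and submodular utilities [8]. We know of no published constant guarantee for a single ordering and arbitrary sets of knapsacks.

The theorem of [6] cannot simply be applied to each knapsack in turn. Repeated use of a 0.5-approximate algorithm for one knapsack gives only the general bound $1/3$ (see [9, 10]). It would also require a new list for each knapsack, because no ordering is good for every subset of the items. Indeed, take a knapsack of size 1, one item of size and utility 1, and $k^2$ small items of size $k^{-2}$ and utility $1/k$. If the large item comes first, the ratio is $1/k$. If a small item precedes it, the ratio is $1/k$ on the subset formed by these two. Moreover, the ordering of [6] has ratio at most $2/5$ already for two knapsacks (Section 3.4).

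The purpose of this article is to answer the question in the affirmative. We prove the following.

- One ordering, computable in $O(n\log n)$ operations, is 0.5-approximate for every set of knapsacks filled in nondecreasing order of size. The bound holds even relative to the linear relaxation used in [4] (Theorem 1 and Corollary 1).
- If the knapsacks are filled in arbitrary order, the worst-case ratio of this ordering is exactly $1/3$ (Theorem 2).
- Suppose that the sets of items admitted by successive knapsacks are nested, and that each knapsack can hold any one item it admits. If these sets need not be defined by size, then the two lists of [4] retain their guarantee, while the best single list can have ratio $O(n^{-1/3})$ (Theorem 3).

Our list is built by the insertion scheme of [6]: items are processed by size, and each goes either to the front or to the place indicated by its efficiency. The test that chooses between these places and the analysis for several knapsacks are new. From [4] we take the idea of charging the unused space of a knapsack to the first item that it rejects.

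## 1. STATEMENT OF THE PROBLEM

Let $B=\{1,\dots,n\}$ be the set of items. Item $b$ has size $q(b)>0$, utility $v(b)>0$, and efficiency $d(b)=v(b)/q(b)$. The items are numbered so that
$$q(1)\le q(2)\le\dots\le q(n).$$
The sign $<$ compares the numbers of items, and $\prec$ compares their positions in a list. For a function $f$ on $B$ and $X\subseteq B$ we write $f(X)=\sum_{b\in X}f(b)$. We also put $z^+=\max\{z,0\}$.

A *system* is a sequence of knapsacks $a=1,\dots,m$, numbered in the order of filling. Knapsack $a$ has a size $Q(a)$ and a set $B(a)$ of admissible items. We always assume that $q(b)\le Q(a)$ for $b\in B(a)$. A system is

- *monotone* if $B(1)\subseteq\dots\subseteq B(m)$;
- *size-restricted* if $B(a)=\{b\mid q(b)\le W(a)\}$ for some numbers $W(a)\le Q(a)$.

The ordinary MKP is the size-restricted case $W(a)=Q(a)$. It is monotone when $Q(1)\le\dots\le Q(m)$.

Consider the linear program
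$$\sum_{a,b}v(b)x(a,b)\to\max, \tag{1}$$
$$\sum_b q(b)x(a,b)\le Q(a)\quad\text{for all }a,\qquad \sum_a x(a,b)\le1\quad\text{for all }b, \tag{2}$$
$$x(a,b)\ge0,\qquad x(a,b)=0\quad\text{if }b\notin B(a). \tag{3}$$
Let $L$ be its optimal value, and let $V^*\le L$ be the optimal value over integer vectors. We seek an ordering of $B$ that depends only on $q$ and $v$ and whose packing has utility at least $0.5V^*$ for every monotone size-restricted system.

## 2. LEXICOGRAPHIC PACKING AND THE UNIVERSAL ORDERING

### 2.1. Algorithm GI (Lexicographic Packing)

We keep the name that this algorithm has in [4].

**Input:** a system of knapsacks and an ordering $\prec$ of $B$.

**Output:** a placement of items.

**for** $a=1,\dots,m$ **do**

  **for** $b\in B(a)$ in the order $\prec$ **do**

    **if** $b$ is unplaced and $q(b)$ does not exceed the free space of $a$ **then** place $b$ in $a$.

Denote the utility of the result by $V(\prec)$, or simply by $V$. For $R\subseteq B$, let $g(a,R)$ be $Q(a)$ minus the total size of the items of $R$ placed in $a$. Two properties will be used repeatedly.

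**(G1)** The first item of $B(a)$ that is not placed in knapsacks $1,\dots,a-1$, if there is one, is placed in $a$.

**(G2)** If $R$ is a prefix of the list and $b\in R\cap B(a)$ is not placed in knapsacks $1,\dots,a$, then $g(a,R)<q(b)$.

The first holds because an admissible item fits into the empty knapsack. The second holds because knapsack $a$ contained only items of $R$ when it rejected $b$.

### 2.2. Algorithm UO (Universal Ordering)

**Input:** the items $1,\dots,n$.

**Output:** a list of the items, which defines an ordering $\prec$.

Start with the empty list. For $b=1,\dots,n$, perform the following three actions.

(a) Find the longest prefix $P(b)$ of the current list in which all efficiencies are strictly greater than $d(b)$.

(b) Call $b$ *promoted* if
$$d(b)\bigl(q(b)-q(h)\bigr)\ \ge\sum_{i\in P(b),\ i\ge h}\bigl(v(i)-d(b)q(i)\bigr)\qquad\text{for every }h\in P(b). \tag{4}$$

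(c) If $b$ is promoted, insert it at the front of the list. Otherwise insert it immediately after $P(b)$.

In particular, $b$ is promoted if $P(b)=\varnothing$. Test (4) lets an item overtake more efficient items when its advantage in size covers their surplus of utility. The comparison is made separately from each size upward.

### 2.3. Properties of Algorithm UO

Let $\prec$ be the ordering produced by Algorithm UO, and let $s$ be its first item. Define the *level* and the *excess* of an item by
$$\ell(b)=\min\{d(i)\mid i\preceq b\},\qquad e(b)=v(b)-\ell(b)q(b)\ge0 .$$
Levels do not increase along the list. Hence
$$B_\theta=\{b\mid \ell(b)>\theta\}$$
is a prefix of the list for every $\theta\ge0$.

An item $t$ is a *leader* if $\ell(t)=d(t)$. Its *block* $H(t)$ consists of the items strictly between $t$ and the next leader, or the end of the list. All items of $H(t)$ have level $d(t)$, and every item of positive excess lies in a block.

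**Lemma 1.** (i) *The restriction of $\prec$ to $\{1,\dots,k\}$ is the ordering that Algorithm UO produces for these $k$ items.*

(ii) *If $r$ is promoted and $i\preceq r$, then $i\ge r$.*

(iii) *Let $t$ be a leader. Then $H(t)=P(t)$ if $t$ is promoted, and $H(t)=\varnothing$ otherwise.*

**Proof.** An insertion does not change the relative order of the items already in the list. This gives (i) and (ii).

We show that inserting $b$ preserves (iii). In either position, $b$ becomes a leader. Let $z$ be the item that followed $P(b)$ before the insertion, if there was one. Then $d(z)\le d(b)$. Thus $z$ was a leader, and the levels and blocks from $z$ onward do not change.

If $b$ is promoted, all items of $P(b)$ receive level $d(b)$, which is less than their efficiencies. So none of them is a leader, and $H(b)=P(b)$. If $b$ is not promoted, the levels and blocks within $P(b)$ do not change, and $H(b)=\varnothing$. □

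The next lemma describes what is gained when test (4) fails.

**Lemma 2.** *For every item $w$ there is a promoted item $r$ with $r\le w$ and $r\preceq w$ such that the set $I=\{i\mid r\le i<w,\ i\prec w\}$ satisfies*
$$\lambda\bigl(q(w)-q(r)\bigr)\le\sum_{i\in I}\bigl(v(i)-\lambda q(i)\bigr)\qquad\text{for }0\le\lambda\le\ell(w). \tag{5}$$
*All terms of this sum are nonnegative.*

**Proof.** The terms are nonnegative because $d(i)\ge\ell(w)$ for $i\prec w$. We use induction on $w$. If $w$ is promoted, take $r=w$.

Otherwise (4) fails for $b=w$ and some $h\in P(w)$. Multiplying the reverse inequality by $\lambda/d(w)\le1$, we obtain
$$\lambda\bigl(q(w)-q(h)\bigr)\le\sum_{i\in P(w),\ i\ge h}\Bigl(\frac{\lambda}{d(w)}v(i)-\lambda q(i)\Bigr)\le\sum_{i\in P(w),\ i\ge h}\bigl(v(i)-\lambda q(i)\bigr).$$
We have $h<w$ and $h\prec w$, so $\ell(h)\ge\ell(w)$. Let $r$ be the promoted item that the induction hypothesis gives for $h$, and add inequality (5) for $h$ to the inequality above. The two sums run over disjoint subsets of $I$, since one has $i<h$ and the other $i\ge h$. This proves (5) for $w$. □

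The success of test (4), in turn, bounds the excess of any set of items.

**Lemma 3.** *Let $U\subseteq B$ be nonempty, let $u$ be its first item, and put $\sigma(\theta)=\min\{q(b)\mid b\in U\cap B_\theta\}$ for $0\le\theta<\ell(u)$. Then*
$$e(U)\le\int_0^{\ell(u)}\bigl(q(s)-\sigma(\theta)\bigr)^+d\theta .$$

**Proof.** Let $t_1\prec\dots\prec t_k$ be the leaders whose blocks meet $U$. If there are none, then $e(U)=0$. Let $h_j$ be the item with the least number in $U\cap H(t_j)$. By Lemma 1(iii), $t_j$ is promoted and $H(t_j)=P(t_j)$. Inequality (4) for $b=t_j$ and $h=h_j$ therefore bounds $e(U\cap H(t_j))$, and summation gives
$$e(U)\le\sum_{j=1}^k d(t_j)\bigl(q(t_j)-q(h_j)\bigr)=\int_0^\infty\sum_{j:\ d(t_j)>\theta}\bigl(q(t_j)-q(h_j)\bigr)\,d\theta . \tag{6}$$

Since $h_j\in P(t_j)$, we have $h_j<t_j$. Since $s\preceq t_1$ and $h_j\prec t_{j+1}$, Lemma 1(ii) gives $s\ge t_1$ and $h_j>t_{j+1}$. Consequently,
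$$q(s)\ge q(t_1)\ge q(h_1)\ge q(t_2)\ge\dots\ge q(t_k)\ge q(h_k).$$

Fix $\theta$ for which the inner sum in (6) is nonempty. It runs over $j=1,\dots,J$ for some $J$, so it is at most $q(s)-q(h_J)$. Also $\ell(h_J)=d(t_J)>\theta$. Hence $\theta<\ell(u)$ and $q(h_J)\ge\sigma(\theta)$, and the lemma follows. □

### 2.4. Running Time

We count arithmetic operations and comparisons.

**Lemma 4.** *Algorithm UO can be executed in $O(n\log n)$ operations. For a size-restricted system, Algorithm GI can be executed in $O((n+m)\log n)$ operations.*

**Proof.** Keep the list in a balanced tree that stores the least efficiency in each subtree. Locating the end of $P(b)$ and inserting $b$ then take $O(\log n)$ operations. It remains to perform test (4).

After step $b$, let $P_b(\theta)$ be the longest prefix in which all efficiencies exceed $\theta$. Put
$$M_b(\theta)=\max_{h\in P_b(\theta)}\Bigl[\theta q(h)+\sum_{i\in P_b(\theta),\ i\ge h}\bigl(v(i)-\theta q(i)\bigr)\Bigr],$$
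and $M_b(\theta)=0$ if the prefix is empty. Item $b$ is promoted exactly when $M_{b-1}(d(b))\le v(b)$.

For $\theta<d(b)$ we have $P_b(\theta)=P_{b-1}(\theta)\cup\{b\}$, whence
$$M_b(\theta)=v(b)+\bigl(M_{b-1}(\theta)-\theta q(b)\bigr)^+ .$$
For $\theta\ge d(b)$, we have $M_b(\theta)=0$ if $b$ is promoted and $M_b(\theta)=M_{b-1}(\theta)$ otherwise.

The function $M_{b-1}(\theta)-\theta q(b)$ is nonincreasing. Indeed, as $\theta$ grows, the prefix shrinks and the positive summands decrease, while $q(h)\le q(b)$. So a step splits the axis into at most three intervals and applies on each a map
$$M(\theta)\mapsto cM(\theta)+\alpha+\gamma\theta,\qquad c\in\{0,1\}.$$
Such maps are closed under composition, and only the values at the points $d(1),\dots,d(n)$ are needed. Store these values, sorted by $\theta$, in a segment tree with deferred updates, and keep in each node the value at its rightmost point. A value query, the search for the change of sign, and an interval update each take $O(\log n)$ operations.

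In Algorithm GI, the admissible items that fit into the free space form a set $\{1,\dots,k\}$. The next item placed is the first unplaced item of this set in the order $\prec$. It is found by a binary search and a range-minimum query, and there are at most $n+m$ such searches. □

## 3. MONOTONE SIZE-RESTRICTED SYSTEMS

In Sections 3 and 4, unless stated otherwise, the system is size-restricted and $\prec$ is produced by Algorithm UO. Each $B(a)$ then has the form $\{1,\dots,k\}$. By Lemma 1(i), we may delete the items that no knapsack admits. We therefore assume that $B=\bigcup_aB(a)$, and we define $s$, $\ell$, and $e$ for this set.

Let $U$ be the set of items that Algorithm GI leaves unplaced. If $U=\varnothing$, then $V=L$. So we assume that $U\ne\varnothing$ and take $u$ and $\sigma(\theta)$ as in Lemma 3. Note that $\sigma(\theta)\le q(u)$.

### 3.1. Outline of the Proof of the Main Result

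We show that the loss $L-V$ is at most $V$. First we replace efficiencies by levels and compare the packing with the relaxation on each prefix $B_\theta$. This bounds the loss by a sum of charges, one per knapsack. By Lemma 3, the excess of all unplaced items can be absorbed in the charge of the last knapsack.

We then cut the sequence of knapsacks into consecutive groups by means of Lemma 2. Within a group, the charge of each knapsack except the last is paid by the first item of the next knapsack. The last charge is paid by the first item of the group together with the surplus in (5).

### 3.2. Estimation of the Loss

Put $S_\theta=q(B_\theta\setminus U)$. Let $L_\theta$ be the maximum of $\sum_a\sum_{b\in B_\theta}q(b)x(a,b)$ subject to (2) and (3).

**Lemma 5.** *For every size-restricted system,*
$$L-V\le\int_0^{\ell(u)}\Bigl[L_\theta-S_\theta+\bigl(q(s)-\sigma(\theta)\bigr)^+\Bigr]d\theta .$$

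**Proof.** Since $v(b)=e(b)+\int_0^{\ell(b)}q(b)\,d\theta$, we have
$$L\le e(B)+\int_0^\infty L_\theta\,d\theta,\qquad V=e(B\setminus U)+\int_0^\infty S_\theta\,d\theta . \tag{7}$$
For $\theta\ge\ell(u)$ all items of $B_\theta$ are placed, so $L_\theta=S_\theta$. Subtract the second relation from the first and apply Lemma 3. □

For the rest of Section 3 the system is monotone, so $B(m)=B$. Following [4], let $\beta(a)$ be the first item of $B(a)$ that is not placed in knapsacks $1,\dots,a$. Put $\mu_a=\ell(\beta(a))$ if this item exists, and $\mu_a=0$ otherwise. Define
$$\lambda_a=\min\{\mu_a,\mu_{a+1},\dots,\mu_m\}.$$
Then $\beta(m)=u$ and $\lambda_1\le\dots\le\lambda_m=\ell(u)$. If $\beta(a)$ does not exist, then $\lambda_a=0$, and we read $\lambda_aq(\beta(a))$ as zero.

**Lemma 6.** *For a monotone size-restricted system,*
$$L-V\le\sum_{a<m}\lambda_aq(\beta(a))+\lambda_m\max\{q(u),q(s)\}. \tag{8}$$

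**Proof.** Fix $0\le\theta<\lambda_m$. Let $j$ be the largest index with $\mu_j\le\theta$, or $j=0$ if there is none. Then $j<m$, and $\lambda_a>\theta$ exactly when $a>j$.

If $j\ge1$, every item of $B_\theta\cap B(j)$ is placed in knapsacks $1,\dots,j$. By monotonicity, these knapsacks admit no other item of $B_\theta$. So no solution of (2), (3) puts a larger total size from $B_\theta$ into them. Therefore
$$L_\theta-S_\theta\le\sum_{a>j}g(a,B_\theta).$$

For $j<a<m$ we have $\beta(a)\in B_\theta$, and (G2) gives $g(a,B_\theta)<q(\beta(a))$. Applied to a smallest item of $U\cap B_\theta$, it also gives $g(m,B_\theta)<\sigma(\theta)$. Hence the integrand in Lemma 5 is at most
$$\sum_{a<m:\ \lambda_a>\theta}q(\beta(a))+\max\{\sigma(\theta),q(s)\}.$$
Use $\sigma(\theta)\le q(u)$ and integrate. □

### 3.3. Payment of the Charges

Let $V_k$ be the utility placed in knapsacks $1,\dots,k$, with $V_0=0$.

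**Lemma 7.** *Let the system be monotone and size-restricted. If $\lambda_k>0$, $w\in B(k)$, and $w\preceq\beta(k)$, then*
$$\sum_{a<k}\lambda_aq(\beta(a))+\lambda_kq(w)\le V_k .$$

**Proof.** We use induction on $k$. Put $\lambda=\lambda_k$, so that $\lambda\le\ell(\beta(k))\le\ell(w)$. Take $r$ and $I$ from Lemma 2 for the item $w$. Since $r\le w$, we have $r\in B(k)$. Let $p\le k$ be the first knapsack that admits $r$. No knapsack before $p$ admits an item $i\ge r$.

Split the utility of every item into two nonnegative parts:
$$v(i)=v'(i)+v''(i),\qquad v'(i)=\min\{d(i),\lambda\}\,q(i),\qquad v''(i)=\bigl(v(i)-\lambda q(i)\bigr)^+ .$$
We estimate these parts separately for the contents of knapsacks $p,\dots,k$.

1. Every item of $I$ belongs to $B(k)$ and precedes $\beta(k)$, so it is placed in one of knapsacks $1,\dots,k$. Its number is at least $r$, so it is placed in one of $p,\dots,k$. By (5),
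$$v''(I)\ge\lambda\bigl(q(w)-q(r)\bigr). \tag{9}$$

2. Let $f_p$ be the first item of $B(p)$. Then $f_p\preceq r$, and $f_p\ge r$ by Lemma 1(ii). No earlier knapsack admits $f_p$, so by (G1) it is placed in $p$. From $f_p\preceq w$ we get $d(f_p)\ge\lambda$. Thus
$$v'(f_p)\ge\lambda q(r). \tag{10}$$

3. Let $p\le a<k$ and $\lambda_a>0$. Let $f_{a+1}$ be the first item of $B(a+1)$ that is not placed in $1,\dots,a$. Since $\beta(a)$ is such an item, $f_{a+1}$ exists and $f_{a+1}\preceq\beta(a)$. In particular, $d(f_{a+1})\ge\mu_a\ge\lambda_a$. By (G1), $f_{a+1}$ is placed in $a+1$. If $f_{a+1}\in B(a)$, then $f_{a+1}=\beta(a)$. Otherwise $q(f_{a+1})>W(a)\ge q(\beta(a))$. As $\lambda\ge\lambda_a$, in both cases
$$v'(f_{a+1})\ge\lambda_aq(\beta(a)). \tag{11}$$

The items in (10) and (11) lie in different knapsacks, so they are distinct. They may belong to $I$, but (9) uses only $v''$, while (10) and (11) use only $v'$. Adding these inequalities gives
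$$V_k-V_{p-1}\ge\sum_{a=p}^{k-1}\lambda_aq(\beta(a))+\lambda_kq(w).$$

It remains to show that $\sum_{a<p}\lambda_aq(\beta(a))\le V_{p-1}$. If $p=1$ or $\lambda_{p-1}=0$, the sum is zero. Otherwise this is the induction hypothesis for knapsack $p-1$ and item $\beta(p-1)$. □

### 3.4. The Main Result

**Theorem 1.** *Let $\prec$ be the ordering produced by Algorithm UO. Then $V(\prec)\ge0.5L\ge0.5V^*$ for every monotone size-restricted system.*

**Proof.** Let $w$ be whichever of $u$ and $s$ has the larger size. Then $w\in B(m)$ and $w\preceq u=\beta(m)$. By Lemma 7 with $k=m$, the right-hand side of (8) is at most $V_m=V$. Hence $L\le2V$. □

To see that the constant is optimal, we use the following result [6, Theorem 8 of the arXiv version]. For every $c>0.5$ there is a set of items such that, for every ordering, some single knapsack gives $V<cV^*$. The same then holds for every fixed $m$, since we may add knapsacks smaller than all items. Together with Theorem 1 and Lemma 4, this gives the answer to our question.

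**Corollary 1.** *For any $n$ items, one can find in $O(n\log n)$ operations an ordering whose lexicographic packing is 0.5-approximate for every MKP with these items, provided that the knapsacks are filled in nondecreasing order of size. For no $m$ can the constant 0.5 be increased.*

The same ordering is nearly optimal when the items are small.

**Corollary 2.** *Let the system be monotone and size-restricted. If $q(b)\le\eta Q(a)$ for all $a$ and $b\in B(a)$, where $\eta<1$, then the ordering of Algorithm UO gives $V\ge(1-\eta)L$.*

**Proof.** Put $Z=\sum_a\lambda_aQ(a)$. By (8), $L-V\le\eta Z$. If $\lambda_a>0$, then knapsack $a$ held a total size greater than $(1-\eta)Q(a)$ when it rejected $\beta(a)$. All these items have efficiency at least $\lambda_a$. Thus $V\ge(1-\eta)Z$, and $L\le V/(1-\eta)$. □

**Example.** The ordering of [6] does not satisfy Theorem 1. There an item goes to the front if its utility exceeds the total utility of the smaller, more efficient items. Otherwise it is inserted before the first less efficient item, or at the end if there is none.

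For small $\varepsilon>0$, take two items of size 1 and efficiency 1, one item of size $2-\varepsilon$ and efficiency $1-\varepsilon$, and one item of size $3-2\varepsilon$ and efficiency $1-2\varepsilon$. The rule of [6] lists them in this order. Knapsacks of sizes $2-\varepsilon$ and $3-2\varepsilon$ then receive one unit item each, so $V=2$. The other two items fill these knapsacks exactly, and their total utility tends to 5 as $\varepsilon\to0$.

## 4. KNAPSACKS IN ARBITRARY ORDER

If the knapsacks become available one at a time, they cannot be sorted. The ordering of Algorithm UO still has a constant guarantee.

**Theorem 2.** *Let $\prec$ be the ordering produced by Algorithm UO. Then $V(\prec)\ge L/3\ge V^*/3$ for every size-restricted system, monotone or not. For this algorithm the constant $1/3$ cannot be increased, even relative to $V^*$ in the ordinary MKP.*

**Proof.** Fix $0\le\theta<\ell(u)$, and let $h\in U\cap B_\theta$ have size $\sigma=\sigma(\theta)$. Let $a_1<\dots<a_k$ be the knapsacks that admit $h$. By our assumption on $B$, we have $k\ge1$. Let $T_i$ be the total size of the items of $B_\theta$ placed in $a_i$. Let $T_0$ be the total size of the items of $B_\theta$ of size less than $\sigma$; all of these are placed. The knapsacks other than $a_1,\dots,a_k$ admit only items of size less than $\sigma$, so
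$$L_\theta\le T_0+\sum_{i=1}^k\bigl(T_i+g(a_i,B_\theta)\bigr).$$

By (G2), $g(a_i,B_\theta)<\sigma$ for every $i$. For $i<k$, property (G1) shows that $a_{i+1}$ receives an item $f\preceq h$, and hence $f\in B_\theta$. If $f\in B(a_i)$, then $q(f)>g(a_i,B_\theta)$ by (G2). Otherwise $q(f)>W(a_i)\ge\sigma$. In both cases $g(a_i,B_\theta)<T_{i+1}$. Therefore
$$L_\theta\le T_0+\sum_{i=1}^kT_i+\sum_{i=2}^kT_i+\sigma .$$

Each of the first three terms is the size of a set of placed items of $B_\theta$. The item $s$ is placed and belongs to $B_\theta$, and one of these sets omits it. Indeed, if $q(s)\ge\sigma$, the first set omits it. If $q(s)<\sigma$, then $a_1$ admits $s$, so $s$ is placed in $a_1$ or earlier, and the third set omits it. Thus
$$L_\theta\le3S_\theta+\sigma(\theta)-q(s).$$

Put
$$Y=\int_0^{\ell(u)}S_\theta\,d\theta=\sum_{b\notin U}\min\{\ell(b),\ell(u)\}\,q(b)\le V .$$
Lemma 5 gives
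$$L-V\le2Y+\int_0^{\ell(u)}\bigl(\sigma(\theta)-q(s)\bigr)^+d\theta\le2Y+\ell(u)\bigl(q(u)-q(s)\bigr)^+ .$$
Take $r$ and $I$ from Lemma 2 for $w=u$. Then $q(r)\le q(u)$, and $q(r)\le q(s)$ by Lemma 1(ii). All items of $I$ are placed and have level at least $\ell(u)$. By (5),
$$\ell(u)\bigl(q(u)-q(s)\bigr)^+\le\sum_{i\in I}\bigl(v(i)-\ell(u)q(i)\bigr)\le V-Y .$$
Hence $L-V\le V+Y\le2V$.

For the last assertion, take $N\ge2$ items of size and utility 1, and $N$ items of size $2-1/N$ and efficiency $1-1/N$. For each of the latter, test (4) with $h=1$ reads $(1-1/N)^2\ge1$ and fails. So the unit items come first. Take $N$ knapsacks of size $2-1/N$, followed by $N$ knapsacks of size 1. Then $V=N$, whereas an optimal solution places all items. Thus $V/V^*\to1/3$ as $N\to\infty$. □

**Remark.** Without monotonicity, no choice of ordering guarantees more than $(\sqrt2-1)L$. Take one item of size and utility 1, and two items of size $1+\varepsilon$ and utility $1/\sqrt2$. If the unit item is first, the knapsack sizes $2,1$ give $V=1$ and $L\to1+\sqrt2$ as $\varepsilon\to0$. Otherwise one knapsack of size 2 gives $V=1/\sqrt2$ and $L\to1+1/\sqrt2$. So the inequality $V\ge0.5L$ requires an assumption on the order of filling.

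## 5. NESTED ASSIGNMENT RESTRICTIONS

In [4], the linear relaxation is solved for all monotone systems, while the guarantee for indivisible items is proved for the ordinary MKP. We now show that two orderings suffice for all monotone systems, and that in this generality the second one is necessary. Part (i) adapts the argument of [4], which also assigns distinct items $\delta(a)$ to the knapsacks.

**Theorem 3.** (i) *Let $\prec_d$ and $\prec_v$ order the items by nonincreasing efficiency and nonincreasing utility, respectively. Then $V(\prec_d)+V(\prec_v)\ge L$ for every monotone system.*

(ii) *For every integer $k\ge2$ there are $k^3+k^2$ items and a chain of sets of items with the following property. For every ordering $\prec$, some monotone system with all $B(a)$ taken from this chain satisfies $V(\prec)\le(2/k)V^*$.*

**Proof.** (i) Run Algorithm GI with $\prec_d$. For this ordering $\ell=d$ and $e=0$. Define $B_\theta$, $S_\theta$, and $L_\theta$ as before; relations (7) remain valid. Let $\delta(a)$ be the first item of $B(a)$, if any, that is not placed in $1,\dots,a$ and differs from all $\delta(a')$ with $a'<a$. Let $D$ be the set of the items $\delta(a)$.

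Fix $\theta\ge0$. Let $j$ be the last index for which $\delta(j)$ is undefined or lies outside $B_\theta$. If there is none, put $j=0$ and $B(0)=\varnothing$. Every item of $B_\theta\cap B(j)$ is placed in $1,\dots,j$ or equals some $\delta(a)$ with $a<j$. For $a>j$, property (G2) gives $g(a,B_\theta)<q(\delta(a))$. Hence
$$L_\theta\le q\bigl(B_\theta\cap B(j)\bigr)+\sum_{a>j}Q(a)\le S_\theta+q(D\cap B_\theta).$$
Integration gives $L\le V(\prec_d)+v(D)$.

Now run Algorithm GI with $\prec_v$. Fix $\tau\ge0$, and call an item *valuable* if its utility exceeds $\tau$. Let $j$ be the last knapsack that receives no valuable item, or $j=0$ if there is none. Let $\nu$ be the number of valuable items in $B(j)$. By (G1), all of them are placed before knapsack $j$. So at least $\nu+m-j$ valuable items are placed. On the other hand, $D$ contains at most $\nu+m-j$ valuable items, because $\delta(a)\in B(j)$ for $a\le j$. Integration over $\tau$ gives $v(D)\le V(\prec_v)$.

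(ii) Take $k^2$ large items of size and utility 1, and small items $w_1,\dots,w_{k^3}$ of size $k^{-3}$ and utility $k^{-2}$. The small items have total size 1 and total utility $k$. Let $C_j$ consist of all large items and $w_1,\dots,w_j$. These sets form the chain. Given an ordering, let $t$ be the number of small items that precede the first large item.

If $t<k^2$, take one knapsack of size $1+tk^{-3}$ that admits all items. It is filled exactly by $t$ small items and one large item. So $V<2$, while $V^*\ge k$.

If $t\ge k^2$, choose $k^2$ of those $t$ items, with indices $j_1<\dots<j_{k^2}$. Take $k^2$ knapsacks of size 1 with $B(a)=C_{j_a}$. No knapsack before $a$ admits $w_{j_a}$. Hence the first item placed in $a$ is small, and no large item fits after it. So $V\le k$, while $V^*\ge k^2$. □

## CONCLUSION

The two item orderings of the lexicographic algorithm of [4] can be replaced by one, computed in $O(n\log n)$ operations from the items alone. When the knapsacks are filled in nondecreasing order of size, this ordering guarantees 0.5 for any number of knapsacks, which is the best that a single ordering can guarantee even for one. A second ordering becomes necessary under nested restrictions that are unrelated to size.

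For knapsacks filled in arbitrary order, the best guarantee of a single ordering relative to $V^*$ lies between $1/3$ and $1/2$. We have not determined its exact value.
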